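# Ridge regression and exact minimax error probabilities over spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dicker (2016) proved that, in the linear model with Gaussian predictors, the mean squared error of ridge regression is asymptotically minimax over spheres. We solve the corresponding problem for every quantile of the loss, exactly and in finite samples. On the sphere of radius $\tau$, the probability that the squared error exceeds $t$ is minimized, in the minimax sense, by ridge regression tuned to have squared norm $\tau^2-t$. This holds for every orthogonally invariant design. For Gaussian predictors we give the minimax probability in closed form when $d>n$, and up to an explicit correction when $d\le n$. Integrating over $t$ shows that Dicker's estimator is within $7\tau^2/d$ of minimax for all nondecreasing 1-Lipschitz functions of the loss, with no restriction on $d/n$. We also find the minimax error exponent over spheres and balls. Exactly one limiting value of a nonrandom ridge penalty attains it, and that value exceeds the one that is optimal for the mean.

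## 1. Introduction

Suppose that a response $y\in\mathbb R^n$ and an $n\times d$ matrix of predictors $X$ are observed, with
$$y=X\beta+\varepsilon, \tag{1}$$
where $\beta$ is unknown and lies on the sphere $S^{d-1}(\tau)=\{\beta:\|\beta\|=\tau\}$. Dicker [7] showed that the expected loss of ridge regression approaches the minimax value as $d$ grows. This paper strengthens that theorem in two ways. The expected loss is replaced by the whole distribution of the loss, and approximate optimality is replaced by exact optimality.

### 1.1. Statement of problem

Let $n\ge1$, $d\ge2$ and $\tau>0$. Unless stated otherwise,
$$\text{the entries of $X$ and $\varepsilon$ are independent } N(0,1). \tag{2}$$
Define the minimax risk and the minimax error probability by
$$r(\tau)=\inf_{\hat\beta}\sup_{\|\beta\|=\tau}E_\beta\|\hat\beta-\beta\|^2,\qquad p(t)=\inf_{\hat\beta}\sup_{\|\beta\|=\tau}P_\beta(\|\hat\beta-\beta\|^2>t).$$
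Estimators may be randomized, and probabilities are taken over $X$ as well as $\varepsilon$. The inverse of $p$ gives the minimax quantiles of the loss, or equivalently the smallest confidence balls of fixed radius.

The zero estimator shows that $p(t)=0$ for $t\ge\tau^2$. For $0<t<\tau^2$ we write
$$a=\sqrt{\tau^2-t},\qquad \gamma=1-t/\tau^2,\qquad q=t/(1+t).$$
Let $R(\tau,\rho)$ be the positive root of
$$\rho R/\tau^2+R/(1+R)=\rho. \tag{3}$$
This is the asymptotic ridge risk in Corollary 2 of [7].

### 1.2. Overview of results

*Section 2: Ridge regression.* We tune ridge regression so that the estimate has norm $a$, and compute the probability that its loss exceeds $t$. The answer is a finite sum of products of beta distribution functions.

*Section 3: An equivalent Bayes problem.* We locate the spherical cap of largest posterior probability. This gives the main result, Theorem 2: the norm-tuned estimator attains $p(t)$ for every $n$, $d$, $\tau$ and $t\in(0,\tau^2)$.

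*Section 4: Ridge estimators with a fixed penalty.* We bound the distance between $p$ and the tail function of Dicker's oracle estimator. We then determine the exponential rate of $p(t)$ and the nonrandom penalty that attains it.

The appendices contain the proofs.

### 1.3. Relationship to existing work

The closest result is Theorem 2 of Dicker [7], which builds on Marchand [12]. It bounds the excess of the oracle ridge risk over $r(\tau)$ by an expression involving the condition number of $X$. In the proportional regime this bound is $O(n^{-1})$ when $d/n$ stays away from 1, and it degenerates as $d/n\to1$. Theorem 3 below recovers the rate $n^{-1}$ for bounded $\tau$, includes $d=n$, and applies to all nondecreasing Lipschitz functions of the loss. For the mean alone, Dicker's bound remains the smaller one when $\tau\to\infty$ and $d/n$ stays away from 1.

Later work on the expected loss has treated more general designs. Dobriban and Wager [8] and Cheng and Montanari [6] approximate the risk of ridge regression. Mourtada [14] finds the exact minimax risk for unrestricted $\beta$. Pathak, Wainwright and Xiao [15] characterize the minimax risk under elliptical constraints up to a constant factor.

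For quantiles, El Hanchi, Maddison and Erdogdu [9] prove that least squares is minimax under Gaussian noise when $\beta$ is unrestricted. Ma, Verchand and Samworth [11] develop general lower bounds that determine rates. Large-deviation efficiency is studied by Puhalskii and Spokoiny [16], and large deviations of the training loss by Fyodorov and Tublin [10] and Bartolucci et al. [4]. We know of no earlier exact solution of the quantile problem over spheres in random design regression, and no earlier formula for its exponent.

Several of our tools are borrowed. The reduction by equivariance and the comparison with Gaussian priors follow [7]. Expanding a Gibbs measure on slices of the sphere is familiar from spin glass theory, for example Belius and Kistler [5]. Our reflection argument is a two-point comparison of the kind used by Baernstein and Taylor [3]. The change of variables in Appendix A is the one behind Steiner's formula and the Wills functional (see Vitale [17]).

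### 1.4. Distributional assumptions

The exact optimality in Theorem 2(a) does not need Gaussian predictors. It suffices that $X$ is independent of $\varepsilon$ and is *orthogonally invariant*, meaning that $XO$ has the law of $X$ for every orthogonal $O$. The optimal estimator does not involve the noise variance. By rescaling, it is therefore minimax under $\varepsilon\sim N(0,s^2I_n)$ for all $s>0$ simultaneously. The explicit formulas use (2).

## 2. Ridge regression

Write $A=X^TX$ and let $X^+$ be the pseudoinverse of $X$. The ridge estimator with penalty $\nu>0$ is
$$b(\nu)=(A+\nu I)^{-1}X^Ty.$$
The oracle estimator of [7] is $b(d/\tau^2)$.

### 2.1. The norm-tuned ridge estimator

Define
$$\hat\beta_t\in\operatorname*{arg\,min}_{\|b\|=a}\|y-Xb\|^2. \tag{4}$$
It is classical (see Moré and Sorensen [13]) that the solutions of (4) are the vectors of norm $a$ for which
$$(A+\nu I)b=X^Ty,\qquad A+\nu I\succeq0 \tag{5}$$
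for some real $\nu$. They form a single point or a round sphere. In the second case we choose one uniformly at random.

If $\|X^+y\|>a$, then $\hat\beta_t$ is the point of norm $a$ on the usual ridge path. Otherwise, under (2), it interpolates the data when $d>n$ and has a nonpositive penalty when $d\le n$.

We also use a version that avoids negative penalties:
$$\tilde\beta_t=\begin{cases}X^+y,& d\le n\text{ and }\|X^+y\|<a,\\ \hat\beta_t,&\text{otherwise.}\end{cases}$$
Both estimators are orthogonally equivariant, so the laws of their losses are constant over the sphere.

### 2.2. Error probability

Let $I_x(u,v)$ be the distribution function of the Beta$(u,v)$ law at $x$, and put
$$H_j=I_\gamma\Big(\frac j2,\frac{d-j}2\Big),\qquad G_j=I_q\Big(\frac j2,\frac{n+1-j}2\Big).$$
By convention $H_j=G_j=1$ for $j\le0$, $H_j=0$ for $j\ge d$, and $G_j=0$ for $j\ge n+1$. Define
$$F(t)=\frac12\sum_{j=0}^{d-1}H_j\,(G_{j-1}-G_{j+1}). \tag{6}$$

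**Theorem 1.** *If $\|\beta\|=\tau$ and $0<t<\tau^2$, then $P_\beta(\|\tilde\beta_t-\beta\|^2>t)=F(t)$.*

The weights $(G_{j-1}-G_{j+1})/2$ are the intrinsic volumes of a circular cone in $\mathbb R^{n+1}$, which are known to be close to binomial probabilities [1]. The next result puts this in a convenient form.

**Proposition 1.** *Let $U\sim\mathrm{Bin}(\lfloor(d-1)/2\rfloor,\gamma)$ and $V\sim\mathrm{Bin}(\lfloor n/2\rfloor,q)$ be independent. Then*
$$P(U\ge V+2)\le F(t)\le P(U\ge V-1).$$

To leading order, $U$ and $V$ have equal means when $d\gamma=nq$. This is equation (3), so the asymptotic ridge risk appears here without the Marčenko–Pastur law.

## 3. An equivalent Bayes problem

### 3.1. The uniform measure and spherical caps

Let $\mu$ be the uniform probability measure on $S^{d-1}(\tau)$. Under the prior $\mu$, the posterior density is proportional to
$$\Lambda(\beta)=\exp(z^T\beta-\beta^TA\beta/2),$$
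with $z=X^Ty$. A ball meets the sphere in a cap, so the Bayes problem is to maximize
$$W(\theta,a)=\int\mathbf 1\{\theta^T\beta\ge a\}\,\Lambda(\beta)\,d\mu(\beta)$$
over unit vectors $\theta$. It turns out to be enough to evaluate $\Lambda$ at the center $a\theta$ of the base of the cap.

**Proposition 2.** *Let $A$ be any symmetric matrix, $z\in\mathbb R^d$ and $0<a<\tau$. Every unit vector that maximizes $\theta\mapsto\Lambda(a\theta)$ also maximizes $\theta\mapsto W(\theta,a)$.*

### 3.2. Ridge regression and exact optimality

**Theorem 2.** *Let $0<t<\tau^2$.*

*(a) For every orthogonally invariant design, $\hat\beta_t$ is minimax, and it is Bayes with respect to $\mu$. In particular,*
$$P_\beta(\|\hat\beta_t-\beta\|^2>t)=p(t)\qquad\text{for all }\beta\in S^{d-1}(\tau).$$

*(b) Under (2), if $d>n$, then $p(t)=F(t)$.*

*(c) Under (2), if $d\le n$, then $F(t)-\frac12H_{d-1}(1-G_d)\le p(t)\le F(t)$.*

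For example, $n=1$ and $d=2$ give $p(t)=1-\{\arctan\sqrt t+\arcsin(\sqrt t/\tau)\}/\pi$.

When $d\le n$ the optimal estimator is known exactly, but its error probability is only bracketed. The bracket has width at most $\frac12H_{d-2}=\frac12\gamma^{(d-2)/2}$, which is exponentially small in $d$ for fixed $t/\tau^2$.

**Corollary 1.** *Let $\rho=d/n$ and $R=R(\tau,\rho)$, and set*
$$\sigma^2=2\,\frac{\rho(R/\tau^2)(1-R/\tau^2)+R/(1+R)^2}{\{\rho/\tau^2+1/(1+R)^2\}^2}.$$
*Uniformly for $(\rho,\tau)$ in compact subsets of $(0,\infty)^2$,*
$$\sup_t\big|p(t)-\Phi\{\sqrt n\,(R-t)/\sigma\}\big|=O(n^{-1/2}).$$
*Hence, for fixed $\alpha\in(0,1)$,*
$$\inf\{t:p(t)\le\alpha\}=R+\sigma\,\Phi^{-1}(1-\alpha)\,n^{-1/2}+O(n^{-1}).$$

## 4. Ridge estimators with a fixed penalty

### 4.1. The oracle ridge estimator

The benchmark $p(t)$ allows a different estimator at each $t$, so it is more demanding than $r(\tau)$. The oracle estimator nevertheless comes close to it. Write
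$$p_o(t)=P_\beta(\|b(d/\tau^2)-\beta\|^2>t),\qquad\|\beta\|=\tau.$$

**Theorem 3.** *For all $n\ge1$, $d\ge2$ and $\tau>0$, with $R=R(\tau,d/n)$,*
$$R-\frac{13\tau^2}{2d}\le\int_0^\infty p(t)\,dt\le r(\tau)\le\int_0^\infty p_o(t)\,dt\le R+\frac{\tau^2}{2d}.$$
*Consequently $\int_0^\infty|p_o(t)-p(t)|\,dt\le7\tau^2/d$.*

**Corollary 2.** *(a) If $\ell$ is nondecreasing and 1-Lipschitz, the risk of $b(d/\tau^2)$ under the loss $\ell(\|\hat\beta-\beta\|^2)$ exceeds the minimax risk over $S^{d-1}(\tau)$ by at most $7\tau^2/d$.*

*(b) Under the conditions of Corollary 1, $\sup_t|p_o(t)-p(t)|=O(n^{-1/4})$.*

The choice $\ell(s)=s$ in (a) gives the comparison made in [7].

### 4.2. Error exponents

At exponentially high confidence the oracle penalty is no longer optimal. Fix $\rho,\tau\in(0,\infty)$ and $R(\tau,\rho)<t<\tau^2$. Let $\kappa$ be the unique root in $(0,\min\{1,\rho\})$ of
$$\kappa^2=(\tau^2-t)(1-\kappa)(\rho-\kappa), \tag{7}$$
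and define
$$\mathcal E(t)=\frac\rho2\log\frac{\tau^2(\rho-\kappa)}{\rho t}+\frac12\log\{(1+t)(1-\kappa)\},\qquad \lambda_t=\frac{\kappa}{\tau^2-t}.$$
Let $\bar p(t)$ be the minimax error probability over the ball $\|\beta\|\le\tau$.

**Theorem 4.** *Suppose that $n\to\infty$ and $d/n\to\rho$.*

*(a) Both $-n^{-1}\log p(t)$ and $-n^{-1}\log\bar p(t)$ converge to $\mathcal E(t)$.*

*(b) Let $\nu_n$ be nonrandom, with $\nu_n/n\to\lambda\in(0,\infty)$. The maximal error probability of $b(\nu_n)$, over the sphere or the ball, has exponent $\mathcal E(t)$ if and only if $\lambda=\lambda_t$.*

*(c) We have $\lambda_t>\rho/\tau^2$, and $p_o(t)/p(t)$ grows exponentially in $n$.*

## Appendix A

This appendix proves Proposition 2 and Theorems 1 and 2. For a unit vector $\theta$ and $\beta\sim\mu$, the density of $\theta^T\beta$ at $a$ is
$$c(a)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,\tau^{2-d}\,t^{(d-3)/2}.$$
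Given $\theta^T\beta=a$, we have $\beta=a\theta+v$, where $v$ is uniform on the sphere of radius $\sqrt t$ in $\theta^\perp$. Write $E_v$ for the corresponding expectation.

The function $W$ is smooth for $0<a<\tau$. Moving the boundary of the cap gives its derivative in $a$ and its derivative in a tangent direction $w\perp\theta$:
$$\partial_aW=-c(a)\,E_v\Lambda(a\theta+v),\qquad \partial_wW=c(a)\,E_v\{w^Tv\,\Lambda(a\theta+v)\}. \tag{8}$$

### A.1. Proof of Proposition 2

Let $\xi$ be a unit eigenvector of $A$ for its smallest eigenvalue $\alpha$. First suppose that $\xi^Tz\ne0$, and choose the sign of $\xi$ so that $\xi^Tz>0$.

Let $\theta$ maximize $W(\cdot,a)$, and let $w$ be the projection of $z-aA\theta$ onto $\theta^\perp$. For $v\perp\theta$,
$$\Lambda(a\theta+v)=\Lambda(a\theta)\exp(w^Tv-v^TAv/2).$$
By (8) and the symmetry of $v$,
$$0=\partial_wW=c(a)\Lambda(a\theta)\,E_v\{w^Tv\,\sinh(w^Tv)\,e^{-v^TAv/2}\}.$$
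This forces $w=0$. Hence $(A+\nu I)a\theta=z$ for some $\nu$, and $(\alpha+\nu)\,a\,\xi^T\theta=\xi^Tz>0$.

Suppose that $\xi^T\theta<0$, and let $Q=I-2\xi\xi^T$. This reflection preserves $\mu$ and commutes with $A$. On the hemisphere $\xi^T\beta>0$ we have $\Lambda(\beta)>\Lambda(Q\beta)$ and $(Q\theta)^T\beta>\theta^T\beta$. Pairing $\beta$ with $Q\beta$ gives
$$W(Q\theta,a)-W(\theta,a)=\int_{\xi^T\beta>0}\mathbf 1\{\theta^T\beta<a\le(Q\theta)^T\beta\}\,\{\Lambda(\beta)-\Lambda(Q\beta)\}\,d\mu.$$
The two caps are distinct, so this integral is positive, a contradiction. Therefore $\alpha+\nu>0$. For any other unit vector $\theta'$,
$$\log\Lambda(a\theta)-\log\Lambda(a\theta')=\tfrac12a^2(\theta'-\theta)^T(A+\nu I)(\theta'-\theta)>0.$$
Thus the two problems have the same unique maximizer when $\xi^Tz\ne0$.

Now let $z$ be arbitrary, and let $\theta_*$ maximize $\Lambda(a\theta)$. If $z$ is replaced by $z+\eta\theta_*$ with $\eta>0$, then $\theta_*$ becomes the unique maximizer. Approximate $z+\eta\theta_*$ by vectors that are not orthogonal to $\xi$. The corresponding maximizers converge to $\theta_*$, so by continuity $\theta_*$ maximizes $W$ for the vector $z+\eta\theta_*$. Letting $\eta\downarrow0$ completes the proof. ∎

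### A.2. Proof of Theorem 2(a)

For $\|\beta\|=\tau$, the inequality $\|b-\beta\|^2\le t$ is equivalent to $b^T\beta\ge(\|b\|^2+a^2)/2$. It cannot hold for $b=0$. For $b\neq0$ it implies $(b/\|b\|)^T\beta\ge a$, and the two are equivalent when $\|b\|=a$.

By Proposition 2, $\hat\beta_t$ therefore maximizes the posterior probability that the loss is at most $t$, for every $(y,X)$. So it is Bayes. Its error probability is constant on the sphere by equivariance, and hence it is minimax. ∎

### A.3. Proof of Theorem 1

We differentiate both sides in $t$. A dot denotes this derivative.

*Step 1: the derivative of $F$.* Put
$$h_k=\frac{\Gamma(\frac d2)\,\gamma^{(k-1)/2}(1-\gamma)^{(d-k-1)/2}}{\Gamma(\frac{k+1}2)\Gamma(\frac{d-k+1}2)},\qquad g_k=\frac{\Gamma(\frac{n+1}2)\,q^{k/2}(1-q)^{(n-k-1)/2}}{\Gamma(\frac k2+1)\Gamma(\frac{n-k+1}2)}.$$
The beta density and the usual recurrence for $I_x$ give
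$$\begin{aligned}-\dot H_{k+1}&=\frac{(d-1-k)h_k}{2t}\quad(0\le k<d),&H_{k-1}-H_{k+1}&=h_k\quad(1\le k<d),\\ \dot G_k&=\frac{k(1-q)g_k}{2t}\quad(0\le k\le n),&G_k-G_{k+2}&=g_k\quad(0\le k<n).\end{aligned}$$
Differentiating (6) and regrouping yields $-\dot F=\sum_{k\ge0}f_k$, where
$$f_k=\tfrac12\big\{-\dot H_{k+1}(G_k-G_{k+2})+(H_{k-1}-H_{k+1})\dot G_k\big\}.$$
The terms with $k>\min\{n,d\}$ vanish. The others are
$$f_k=\frac{h_kg_k}{4t}(d-1-kq)\qquad\text{for }k<\min\{n,d\}, \tag{9}$$
$$f_n=\frac{h_ng_n}{4t}\Big\{(d-1-n)\frac{G_n}{g_n}+n(1-q)\Big\}\qquad\text{if }d>n, \tag{10}$$
$$f_d=\tfrac12H_{d-1}\dot G_d\qquad\text{if }d\le n. \tag{11}$$
Also $F(0+)=1$. For $0\le k\le\min\{n,d-1\}$ define
$$C_k=\frac{(2a)^k}{k!}\,\frac{\Gamma(\frac{n+1}2)\Gamma(\frac{d+1}2)}{\Gamma(\frac{n-k+1}2)\Gamma(\frac{d-k+1}2)}.$$
The duplication formula $k!\sqrt\pi=2^k\Gamma(\frac{k+1}2)\Gamma(\frac k2+1)$ shows that
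$$\frac{c(a)}{2a}\cdot\frac{C_k(1-q)^{(n-1)/2}}{d-1}=\frac{h_kg_k}{4t}. \tag{12}$$

*Step 2: an envelope identity.* Normalize $\Lambda(\beta)=\varphi_n(y-X\beta)$, where $\varphi_n$ is the standard normal density on $\mathbb R^n$. For fixed data let
$$D(t)=\int\mathbf 1\{\|\tilde\beta_t-\beta\|^2\le t\}\,\Lambda\,d\mu.$$
Then $D(0+)=0$. By equivariance, $P_\beta(\|\tilde\beta_t-\beta\|^2\le t)=E\int D(t)\,dy$, where $E$ averages over $X$.

On the range of $t$ where $\tilde\beta_t=\hat\beta_t$, Proposition 2 gives $D(t)=\max_\theta W(\theta,a)$. This maximum is locally Lipschitz. Wherever it is differentiable, its derivative equals that of $W(\theta,a)$ with $\theta$ frozen at any maximizer.

Take any $\theta$ such that $a\theta$ solves (4). By (5), $y-aX\theta$ is orthogonal to $Xv$ for all $v\perp\theta$. So (8) gives, for almost every $t$,
$$\frac{d}{dt}\max_{\theta'}W(\theta',a)=\frac{c(a)}{2a}\,J,\qquad J=\varphi_n(y-aX\theta)\,E_ve^{-\|Xv\|^2/2}. \tag{13}$$
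We integrate $\dot D$ over the data, separately on $\{\|X^+y\|>a\}$ and on its complement. All integrands are nonnegative, so Tonelli's theorem applies.

*Step 3: the region $\|X^+y\|>a$.* Here $\nu>0$ in (5). Write $y-aX\theta=u\omega$ with $u>0$ and $\|\omega\|=1$, and set $\chi=\|X^T\omega\|$. Equation (5) says that $\theta=X^T\omega/\chi$, so
$$y=u\omega+aXX^T\omega/\chi.$$
Conversely, each pair $(u,\omega)$ with $\chi>0$ produces a solution of (5) with $\nu=u\chi/a>0$. Thus these pairs parametrize the region bijectively.

The matrix $X$ maps $\theta^\perp$ into $\omega^\perp$. Let $Y$ be the $(n-1)\times(d-1)$ matrix of this restriction in orthonormal bases. The derivative of $y$ in $u$ is $\omega$. Its derivative in $\omega$ is $uI+(a/\chi)X(I-\theta\theta^T)X^T$, which preserves $\omega^\perp$. The Jacobian is therefore
$$\det\{uI_{n-1}+(a/\chi)YY^T\}=\sum_{k<\min\{n,d\}}u^{n-1-k}(a/\chi)^k\,e_k(Y^TY),$$
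where $e_k$ is the sum of the principal minors of order $k$.

For fixed $\omega$, the variable $\chi$ has the $\chi_d$ law, and $Y$ is an independent standard Gaussian matrix. By rotation we may take $v$ along the first basis vector of $\theta^\perp$. The weight $e^{-\|Yv\|^2/2}$ then contributes a factor $(1-q)^{(n-1)/2}$ and changes the variance of the first column of $Y$ to $1-q$.

A principal minor of order $k$ has mean $(n-1)_k$ times the product of the variances of its columns, where $(\cdot)_k$ is the falling factorial. Hence
$$E\{e_k(Y^TY)e^{-\|Yv\|^2/2}\}=(1-q)^{(n-1)/2}\,\frac{(n-1)_k(d-1)_k}{k!}\cdot\frac{d-1-kq}{d-1}.$$
The integral of $u^{n-1-k}\varphi_n(u\omega)$ over $(u,\omega)$ is $E\chi_n^{-k}$. For $k<m$ we have
$$(m-1)_k\,E\chi_m^{-k}=2^{k/2}\,\Gamma(\tfrac{m+1}2)\big/\Gamma(\tfrac{m-k+1}2).$$
Using this with $m=n$ and with $m=d$ gives
$$E\int_{\|X^+y\|>a}J\,dy=\sum_{k<\min\{n,d\}}\frac{C_k(1-q)^{(n-1)/2}}{d-1}\,(d-1-kq).$$
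By (9) and (12), this region contributes $\sum_{k<\min\{n,d\}}f_k$ to the derivative.

*Step 4: the region $\|X^+y\|<a$ when $d>n$.* Write $X=BO$ with $B=(XX^T)^{1/2}$. The matrix $O$ has orthonormal rows and is independent of $B$. Substitute $y=aB\zeta$ with $\|\zeta\|<1$, so that $dy=a^n\det B\,d\zeta$. Choose a unit vector $\theta$ with $O\theta=\zeta$, depending only on $(O,\zeta)$. Then $y-aX\theta=0$.

Bartlett's decomposition gives $E\det B=2^{n/2}\Gamma(\frac{d+1}2)/\Gamma(\frac{d-n+1}2)$. It follows that
$$\varphi_n(0)\,a^n\,E(\det B)\,\mathrm{vol}\{\|\zeta\|<1\}=C_n.$$
Weighting by $\det B/E\det B$ raises the degrees of freedom of the Wishart matrix $B^2$ from $d$ to $d+1$. Under this weight, $e^{-\|BOv\|^2/2}$ has mean $(1+\|Ov\|^2)^{-(d+1)/2}$ given $(O,v)$.

For $\omega$ uniform on the unit sphere of $\mathbb R^{d-1}$ and $M\succ0$,
$$E(\omega^TM\omega)^{-(d+1)/2}=\frac{\operatorname{tr}M^{-1}}{(d-1)\sqrt{\det M}}.$$
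This follows by evaluating $\int\|x\|^2e^{-x^TMx/2}dx$ in polar coordinates.

Apply it with $M$ the compression of $I+tO^TO$ to $\theta^\perp$. Put $s=\|\zeta\|$. Since $O(I-\theta\theta^T)O^T=I-\zeta\zeta^T$, the eigenvalues of $M$ are $1/(1-q)$, $(1-qs^2)/(1-q)$ and $1$, with multiplicities $n-1$, $1$ and $d-1-n$. Therefore
$$E\int_{\|X^+y\|<a}J\,dy=\frac{C_n(1-q)^{n/2}}{d-1}\int_0^1\frac{ns^{n-1}}{\sqrt{1-qs^2}}\Big[d-1-n+(1-q)\Big\{n-1+\frac1{1-qs^2}\Big\}\Big]ds.$$
The two integrals needed are
$$\int_0^1\frac{ns^{n-1}\,ds}{\sqrt{1-qs^2}}=\frac{G_n}{g_n\sqrt{1-q}},\qquad \int_0^1\frac{s^{n-1}}{\sqrt{1-qs^2}}\Big\{n-1+\frac1{1-qs^2}\Big\}ds=\frac1{\sqrt{1-q}}.$$
The first follows from the substitution $x=qs^2$. The second integrand is the derivative of $s^n/\sqrt{1-qs^2}$. By (10) and (12), this region contributes $f_n$.

*Step 5: the region $\|X^+y\|<a$ when $d\le n$.* For $t<\tau^2-\|X^+y\|^2$, the estimator equals $X^+y$ and does not move with $t$. The function $D$ is continuous at the end of this range. With $T=\|X^+y-\beta\|^2$, the contribution of this range to $E\int D(t)\,dy$ is therefore
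$$P(T\le t,\ T+\|X^+y\|^2\le\tau^2).$$
The least squares error is $\sqrt T\omega$, where $\omega$ is uniform on the unit sphere and independent of $T$. The variable $T$ is distributed as a ratio $\chi_d^2/\chi^2_{n-d+1}$ of independent variables, so $P(T\le t)=G_d$.

The second condition reads $\beta^T\omega\le-\sqrt T$. Given $T=t$, it has probability $H_{d-1}/2$. By (11), the contribution is $\int_0^tf_d$.

Adding the contributions gives $E\int D(t)\,dy=\int_0^t\sum_kf_k=1-F(t)$. ∎

### A.4. Proof of Theorem 2(b) and (c)

Part (b) and the upper bound in (c) follow from part (a) and Theorem 1.

Let $d\le n$ and $t<t'<\tau^2$. By part (a), $1-p(t)=E\int\max_\theta W\,dy$. Apply (13) and discard the nonnegative contribution of $\{\|X^+y\|<a\}$. Step 3 gives
$$p(t)-p(t')\ge\int_t^{t'}\sum_{k<d}f_k=F(t)-F(t')-\frac12\int_t^{t'}H_{d-1}\dot G_d.$$
As $t'\uparrow\tau^2$, the estimators $\hat\beta_{t'}$ and $\tilde\beta_{t'}$ agree with probability tending to 1, so $F(t')-p(t')\to0$. Since $H_{d-1}$ decreases in $t$, the last integral is at most the value of $H_{d-1}(1-G_d)$ at $t$. ∎

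## Appendix B

This appendix proves the remaining results. It uses a lemma on Gaussian priors from Appendix C.

**Proof of Proposition 1.** Let $m=\lfloor(d-1)/2\rfloor$, so that $d/2\le m+1\le(d+1)/2$. For $1\le i\le m$ we have $P(U\ge i)=I_\gamma(i,m+1-i)$. The function $I_x(u,v)$ decreases in $u$ and increases in $v$. Taking $i=\lceil(j+1)/2\rceil$ and $i=\lfloor j/2\rfloor$ gives
$$P(2U\ge j+1)\le H_j\le P(2U\ge j-1). \tag{14}$$
The cases with an index out of range are immediate from the conventions. The same inequalities hold with $(V,G_j)$ in place of $(U,H_j)$.

Let $K$ have law $P(K=j)=(G_{j-1}-G_{j+1})/2$ for $j\ge0$. Then $F=EH_K$ and $P(K\ge j)=(G_{j-1}+G_j)/2$. So $K$ lies stochastically between $2V-1$ and $2V+2$. Since $H_j$ decreases in $j$, we get $EH_{2V+2}\le F\le EH_{2V-1}$. Now apply (14). ∎

**Proof of Corollary 1.** Let $t$ lie in a small fixed neighborhood of $R$. The correction in Theorem 2(c) is exponentially small there. Proposition 1 and the Berry–Esseen theorem give
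$$p(t)=\Phi\{\sqrt n\,\zeta(t)\}+O(n^{-1/2}),\qquad \zeta(t)=\frac{\rho\gamma-q}{\sqrt{2\{\rho\gamma(1-\gamma)+q(1-q)\}}}.$$
By (3), $\zeta(t)=(R-t)/\sigma+O\{(t-R)^2\}$. If the neighborhood is small enough, dropping the quadratic term changes $\Phi$ by at most $C\sqrt n(t-R)^2e^{-cn(t-R)^2}=O(n^{-1/2})$.

Monotonicity of $p$ extends the bound to all $t$. Inverting it gives the quantile expansion. ∎

**Proof of Theorem 3.** By Theorem 2(a), the $\mu$-average of the error probability of any estimator is at least $p(t)$, for every $t$. Integrating gives $\int p\le r(\tau)$. The inequalities $r(\tau)\le\int p_o$ and $p\le p_o$ hold by definition.

It remains to prove the two outer bounds. Put $\nu=d/\tau^2$ and $N(s)=\nu s+ns/(1+s)$. The function $N$ is concave, with $N'\ge\nu$ and $N(R)=d$.

*Lower bound.* The bound is trivial for $d\le6$, since $R\le\tau^2$. Let $d\ge7$ and $m=\lfloor(d-1)/2\rfloor$. Take independent variables $\xi_i$, of which $m$ are uniform on $(0,\tau^2)$ and $\lfloor n/2\rfloor$ have distribution function $s/(1+s)$. Denote their distribution functions by $F_i$, so that $\sum_iF_i\le N/2$.

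Let $T$ be the $(m-1)$th smallest of these variables. Then $T<\tau^2$, and Proposition 1 gives
$$P(T>t)=P(U\ge V+2)\le F(t).$$
Let $T_i$ be the $(m-2)$th smallest after $\xi_i$ is removed. Then $T_i\le T$, and $\xi_i<T_i$ exactly when $\xi_i$ has rank at most $m-2$. By Jensen's inequality,
$$N(ET)\ge EN(T)\ge2\sum_iEF_i(T_i)=2(m-2)\ge d-6.$$
Hence $\int_0^{\tau^2}F\ge ET\ge R-6/\nu$. The correction in Theorem 2(c) has integral at most $\frac12\int_0^{\tau^2}H_{d-1}\,dt=\tau^2/(2d)$. This proves the lower bound.

*Upper bound.* The risk of $b(\nu)$ on the sphere is $E\operatorname{tr}(A+\nu I)^{-1}$, by Proposition 1 of [7]. In the notation of Lemma C.1, this equals $EL\le EL_0$.

For bounded smooth $g$, integration by parts against the density (17) gives
$$E[\{N(L_0)-d\}g(L_0)]=2E\{L_0g'(L_0)\}.$$
Take $g(s)=(s-R)/\{N(s)-d\}$. This equals $1/\{\nu+u(s)\}$ with $u(s)=n/\{(1+s)(1+R)\}$. Then $sg'(s)\le u/(\nu+u)^2\le1/(4\nu)$, so $EL_0-R\le1/(2\nu)$. ∎

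**Proof of Corollary 2.** (a) By Theorem 2(a), the $\mu$-average risk of any estimator is at least $\ell(0)+\int\ell'p$. The oracle estimator has risk $\ell(0)+\int\ell'p_o$. Since $0\le\ell'\le1$, Theorem 3 applies.

(b) Let $\delta=p_o-p\ge0$, with $\delta=0$ on the negative axis. Corollary 1 and the monotonicity of $p_o$ give
$$\delta(s)\ge\delta(t)-C\sqrt n\,(t-s)-Cn^{-1/2}\qquad\text{for }s<t.$$
Integrating the positive part over $s$ shows that $\{\delta(t)-Cn^{-1/2}\}_+^2/(2C\sqrt n)\le7\tau^2/d$. ∎

**Proof of Theorem 4.**

*Step 1: the sphere.* Let $\mathrm{kl}$ denote binary relative entropy. By Stirling's formula, both probabilities in Proposition 1 have exponent
$$\min\big\{\tfrac12\rho\,\mathrm{kl}(\kappa_1/\rho,\gamma)+\tfrac12\mathrm{kl}(\kappa_2,q):\ 0\le\kappa_2\le\kappa_1\le\rho,\ \kappa_2\le1\big\}. \tag{15}$$
The objective is strictly convex, and $t>R(\tau,\rho)$ means that $\rho\gamma<q$. So the unique minimizer has $\kappa_1=\kappa_2=\kappa$, with $\rho\gamma<\kappa<\min\{q,\rho\}$. Its stationarity equation is (7), and substitution gives the value $\mathcal E(t)$.

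The inequalities $\rho\gamma<\kappa<q$ have two further consequences. First, $\lambda_t\tau^2=\kappa/\gamma>\rho$. Second, both terms in (15) have positive partial derivative in $t$ at the minimizer, so $\mathcal E$ is strictly increasing.

For $d\le n$, (14) gives $H_{d-1}(1-G_d)\le P(2U\ge d-2)\,P(2V\le d)$. The exponent of this product is the minimum in (15) restricted to $\kappa_1=\rho$, which exceeds $\mathcal E(t)$. The correction in Theorem 2(c) is thus negligible, and $-n^{-1}\log p(t)\to\mathcal E(t)$.

*Step 2: the optimal penalty and the ball.* We have
$$b(\nu)-\beta=(A+\nu I)^{-1}X^T\varepsilon-\nu(A+\nu I)^{-1}\beta. \tag{16}$$
Anderson's theorem [2] states that the centered Gaussian measure of a symmetric convex set does not increase as the set is translated outward along a ray. Apply it given $X$. Together with equivariance, it shows that $P_\beta(\|b(\nu)-\beta\|^2>t)$ is a nondecreasing function of $\|\beta\|$.

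Let $Q_n(\nu)$ be its value at $\|\beta\|=\tau$, which is also its maximum over the ball. Averaging over $\beta\sim N(0,I/\nu)$ gives
$$Q_n(\nu)\,P(\chi_d^2\ge\nu\tau^2)\le P(L>t),$$
with $L$ as in Lemma C.1.

Let $\nu/n\to\lambda_t$. By (7), the point $m$ of Lemma C.1(b) is $\kappa/(1-\kappa)<t$, and $\lambda_tm=\rho-\kappa$. Since $\lambda_t\tau^2>\rho$, Cramér's theorem gives the exponent of the chi-squared tail. The lower limit of $-n^{-1}\log Q_n(\nu)$ is therefore at least
$$j(t)-j(m)-\tfrac12\{\lambda_t\tau^2-\rho-\rho\log(\lambda_t\tau^2/\rho)\}=\mathcal E(t),$$
where the equality uses $\lambda_t(\tau^2-t)=\kappa$. Since $p\le\bar p\le Q_n(\nu)$, this proves (a) and the sufficiency in (b).

*Step 3: other penalties.* Let $\nu_n/n\to\lambda\ne\lambda_t$. Fix $s<t$ close to $t$, put $\nu=n\lambda_s$, and draw $\beta\sim N(0,I/\nu)$. Write $b=b(\nu)$ and $e=\beta-b$. Let $j$ and $m$ now refer to $\lambda_s$. By Lemma C.1(b), the event $\mathcal A=\{s\le\|e\|^2\le s+1/n\}$ has probability $\exp[-n\{j(s)-j(m)\}+o(n)]$.

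The variable $\operatorname{tr}(A+\nu I)^{-1}$ has mean $EL\to m$. As a function of $X$, it is Lipschitz with constant $2\sqrt{d/\nu^3}=O(1/n)$. By Gaussian concentration, deviations of any fixed size have probability at most $e^{-cn^2}$.

Also, $P(\|X\|_{\mathrm{op}}>M\sqrt n)=o\{P(\mathcal A)\}$ for a large constant $M$, which can be chosen uniformly for $s$ near $t$. So, conditionally on $\mathcal A$, the trace converges to $m$ in probability, and $\|A\|_{\mathrm{op}}\le M^2n$ with probability tending to 1.

Given $(X,e)$, the vector $b$ is centered Gaussian with covariance $\nu^{-1}I-(A+\nu I)^{-1}\preceq\nu^{-1}I$. Moreover $b(\nu_n)-b=(\nu-\nu_n)(A+\nu_nI)^{-1}b$. Conditionally on $\mathcal A$, it follows that, in probability,
$$\|b\|^2\to\rho/\lambda_s-m=\tau^2-s,\qquad e^Tb\to0,\qquad e^T\{b(\nu_n)-b\}\to0.$$
Hence $\|\beta\|\to\tau$, and
$$\|b(\nu_n)-\beta\|^2\ge s+\frac{(\lambda_s-\lambda)^2(\tau^2-s)}{(M^2+\lambda)^2}-o_P(1).$$
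Choose $s$ so close to $t$ that the constant on the right exceeds $t$.

The error (16) is 1-Lipschitz in $\beta$, so moving $\beta$ radially onto the sphere changes it by $o(1)$. For some $\eta_n\to0$ and all large $n$, we obtain
$$Q_n(\nu_n)\,P\{\chi_d^2\ge\nu(\tau-\eta_n)^2\}\ge P(\mathcal A)/2.$$
The calculation in Step 2, with $s$ in place of $t$, gives
$$\limsup\{-n^{-1}\log Q_n(\nu_n)\}\le\mathcal E(s)<\mathcal E(t).$$
This completes (b). Part (c) follows on taking $\nu_n=d/\tau^2$. ∎

## Appendix C

**Lemma C.1.** *Let $\beta\sim N(0,I/\nu)$ be independent of $(X,\varepsilon)$, and let $L=\|b(\nu)-\beta\|^2$. Let $L_0$ have density*
$$\pi_0(s)\propto s^{d/2-1}(1+s)^{-n/2}e^{-\nu s/2},\qquad s>0. \tag{17}$$

*(a) The density of $L$ is proportional to $\pi_0\psi$, where $\psi$ is nonincreasing and $(1+s)^{-1/2}\le\psi(s)\le1$. In particular, $E\operatorname{tr}(A+\nu I)^{-1}=EL\le EL_0$.*

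*(b) Suppose that $d/n\to\rho\in(0,\infty)$ and $\nu/n\to\lambda\in(0,\infty)$. Put*
$$j(s)=\tfrac12\{\lambda s+\log(1+s)-\rho\log s\},$$
*and let $m>0$ solve $\lambda m+m/(1+m)=\rho$. Then $EL\to m$. For $s>m$, both $P(L>s)$ and $P(s\le L\le s+1/n)$ equal $\exp[-n\{j(s)-j(m)\}+o(n)]$.*

**Proof.** (a) Given $X$, the vector $\beta-b(\nu)$ has law $N(0,(A+\nu I)^{-1})$ and is independent of $y$. Its unconditional density at a point $w$ with $\|w\|^2=s$ is proportional to
$$e^{-\nu s/2}E\{\det(A+\nu I)^{1/2}e^{-\|Xw\|^2/2}\}=e^{-\nu s/2}(1+s)^{-n/2}\,E\det(X_s^TX_s+\nu I)^{1/2}.$$
Here $X_s$ is $X$ with its first column multiplied by $(1+s)^{-1/2}$.

Expansion in principal minors shows that the last determinant is an affine function of $1/(1+s)$ with nonnegative coefficients. Let $\psi(s)$ be the last expectation divided by its value at $s=0$. It has the stated properties. Since $\psi$ is nonincreasing, $L$ is stochastically smaller than $L_0$.

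(b) The function $j$ is strictly convex in $\log s$, tends to infinity at both ends, and is minimized at $m$. Laplace's method applied to (17) gives the two probability estimates for $L_0$, as well as $E|L_0-m|\to0$.

By (a), the ratio of the density of $L$ to that of $L_0$ lies between $(1+s)^{-1/2}$ and $1/E(1+L_0)^{-1/2}=O(1)$. The conclusions therefore pass to $L$. ∎
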